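# COMPOSITE REGRESSION WITH MANY CLUSTERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Composite regression minimizes a within-cluster residual sum of squares plus $\tau$ times the k-means criterion of the covariates. We study its global minimizers as the number $K$ of clusters grows. The errors are normal, and the $d$ covariates have a positive, piecewise continuous density on a cube. For $d=1$ and fixed $\tau$ we find the exact asymptotic minimum. It is 28% below the value that Zador's quantization formula gives for clusters with zero slopes. The fitted slopes diverge like $\sqrt K$, with an explicit constant that does not involve the regression function. If $d=1$ and $\tau/K^2$ has a finite limit, the fitted values converge to the regression function exactly when that limit is at least an explicit threshold. For $2\le d\le 8$ and fixed $\tau$, we determine the asymptotic minimum to within 2.5%, and show that the slopes are at least of order $K^{1/(d+1)}$ on a positive fraction of the population. The conclusions on slopes and fitted values also hold for the empirical minimizer when $K\log K=o(n)$.

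**Key words and phrases:** Clusterwise regression, k-means clustering, quantization, reverse water-filling, spurious slopes, variable selection.

## 1. Introduction

We begin with an example in which there is nothing to find. Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent standard normal variable. The composite regression of Huang (2017), with weight $\tau=1$, divides the $(x,y)$ plane into $K$ clusters and fits a line in each. It minimizes the average, over clusters, of the residual variance of $Y$ plus the variance of $X$.

For large $K$ one might expect small round clusters, as in k-means. With zero slopes, the best such clusters give a value asymptotic to $0.804/K$. Consider instead parallel strips, obtained by cutting the range of $x-by$ into intervals of length $1/K$, and ignore the two ends of $[0,1]$. Within a strip, $X$ has variance $v=b^2+1/(12K^2)$, and the regression of $Y$ on $X$ has residual variance $1/(12K^2v)$. The sum is smallest at $v=1/(\sqrt{12}K)$, where it equals
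$$\frac1{\sqrt3K}\approx\frac{0.577}K .$$
Each strip contains the whole distribution of the noise. Its regression line has slope about $12^{1/4}\sqrt K$ and explains almost all of the variance of $Y$.

Huang (2017) proves consistency for fixed $K$, and suggests that larger $K$ moves the method toward general nonlinear regression. The example raises the question of what the criterion estimates when $K$ is large. We answer it for normal errors and one covariate. The strips are asymptotically optimal, every asymptotically optimal solution has their slopes in absolute value, and this remains true when $Y$ depends on $X$. To make the fitted values follow the regression function, $\tau$ must be at least of order $K^2$, and we find the sharp constant. We also show that diverging slopes are unavoidable at fixed $\tau$ with up to eight covariates.

Section 2 sets up the problem and describes the method of proof. The results are in Section 3, and Section 4 works through the linear model. Section 5 lists what remains open. The conditions and proofs are in the appendices.

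## 2. Method

### 2.1. Formulation

Let $X\in[0,1]^d$ have density $f$, and let
$$Y=r(X)+\sigma(X)Z,$$
where $Z$ is standard normal and independent of $X$. Write $P$ for the law of $(X,Y)$ and $p(x,y)$ for its density. A cluster is described by $\theta=(a,\beta,\mu)$, where $\mu\in\mathbb R^d$ is its center, $\beta\in\mathbb R^d$ its slope, and $a$ its fitted value at the center. Its loss is
$$q_\theta(x,y)=\{y-a-\beta^T(x-\mu)\}^2+\tau\|x-\mu\|^2 .$$
For $A=(\theta_1,\ldots,\theta_K)$, put
$$g_A=\min_k q_{\theta_k},\qquad \Phi(A,P)=Eg_A(X,Y),\qquad m_K=\inf_A\Phi(A,P).$$
This is the population criterion of Huang (2017), with the intercept written out. The weight $\tau=\tau_K$ may depend on $K$.

Let $C$ be the smallest index attaining the minimum at $(X,Y)$, and let $\hat Y=a_C+\beta_C^T(X-\mu_C)$ be the fitted value. A sequence $A_K$ is *asymptotically optimal* if $\Phi(A_K,P)/m_K\to1$ as $K\to\infty$. This includes any sequence of exact minimizers, and does not require uniqueness.

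### 2.2. Shape of a cluster

Put $Q=\tau I_d+\beta\beta^T$ and $\kappa^2=\tau/(\tau+\|\beta\|^2)$. Completing the square in $x$ gives
$$q_\theta(x,y)=\big\|Q^{1/2}\{x-\mu-(y-a)Q^{-1}\beta\}\big\|^2+\kappa^2(y-a)^2,\qquad \det Q=\tau^d/\kappa^2. \tag{2.1}$$
The volume of the ellipsoid $\{q_\theta\le R\}$ therefore does not depend on $\beta$. A large slope makes the ellipsoid long in $y$ and thin in one direction of $x$, with no loss of volume. A cluster can thus span the whole range of the noise even when $K$ is large.

### 2.3. Water level

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and put $B_d=\omega_d(d+2)^{d/2}$. For $\ell>0$, define
$$c(x)=\max\left[\left\{\frac{\ell\sigma(x)}{f(x)}\right\}^{2/(d+3)},\left\{\frac{\ell}{f(x)}\right\}^{2/(d+2)}\right],\qquad \rho(x)=\max\{\sigma(x),\sqrt{c(x)}\}. \tag{2.2}$$
Then $fc^{(d+3)/2}/\rho=\ell$. As $\ell$ increases, $Ec(X)/\ell$ decreases continuously and strictly from $\infty$ to $0$. For any real $K>0$ we can therefore fix $\ell$ by
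$$Ec(X)=B_d\,\ell K\tau^{-d/2}. \tag{2.3}$$
With this choice, put
$$V(K,\tau)=E\big[\,d\,c(X)+\min\{c(X),\sigma^2(X)\}\big].$$
The function $c$ plays the part of the water level in Gaussian rate-distortion theory (Cover and Thomas (2006)). Each covariate contributes $c$ to $V$. The noise contributes its full variance where $\sigma^2\le c$, and only $c$ elsewhere.

### 2.4. Dual bound

For any function $w$ and any $A$,
$$\min(g_A,w)\ge w-\sum_{k=1}^K(w-q_{\theta_k})_+ . \tag{2.4}$$
This reduces a lower bound for $m_K$ to a maximization over a single cluster. We use
$$w(x,y)=c(x)\left[d+2+\frac{\{y-r(x)\}^2}{\rho^2(x)}\right]. \tag{2.5}$$
Take $d=1$ and constant $f,r,\sigma$. For the right slope and intercept, the quadratic terms in $y$ in (2.1) and (2.5) cancel, so $\{q_\theta<w\}$ is a strip. Strips tile the plane, which is why the bound is sharp for $d=1$. The main step is to show that no other cluster gains more against $w$ than a strip does.

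### 2.5. Related work

Criteria that combine regression error with distance to a centroid appear in Stanforth, Kolossov and Mirkin (2007) and Manwani and Sastry (2012). The theorems of Huang (2017), like those of Pollard (1981) for k-means, keep $K$ fixed and take the population minimizer as the target. Bryant and Williamson (1978) showed that hard classification biases parameter estimates. Brusco et al. (2008) documented severe overfitting by clusterwise regression.

The large-$K$ behavior of k-means is given by Zador's theorem (Zador (1982); Graf and Luschgy (2000)). Boutoille and Pagès (2026) extend it to Bregman divergences and to quadratic losses whose matrix is a prescribed function of position. In those results the cells shrink in every direction. Here each cluster chooses its own quadratic form, and the asymptotically optimal strips do not shrink in the direction of $y$. Their advantage is related to the shaping gain of source coding (Gray and Neuhoff (1998)).

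Inequality (2.4) is the weak duality used for linear programming relaxations of clustering (Awasthi et al. (2015)). Gou and Long (2026) use it to find the optimal three-point quantizer of a normal law. The choice (2.5), the inequality in Lemma 1, and the results below are, to our knowledge, new.

## 3. Asymptotic Properties

### 3.1. Minimum of the criterion

For a lattice $L\subset\mathbb R^d$ of covolume one, let $G(L)$ be $d^{-1}$ times the mean of $\operatorname{dist}(\cdot,L)^2$ over a fundamental cell. Put $G_d=\inf_LG(L)$ and $\vartheta_d=B_dG_d^{d/2}$. Since $B_1=\sqrt{12}$ and $G_1=1/12$, we have $\vartheta_1=1$.

**Theorem 1.** *If Conditions 1–3 in Appendix A hold, then, as $K\to\infty$,*
$$\{1-o(1)\}\,V(K,\tau)\le m_K\le\{1+o(1)\}\,V(K/\vartheta_d,\tau).$$
*In particular, $m_K/V(K,\tau)\to1$ when $d=1$.*

For fixed $\tau$ and large $K$, the first term in (2.2) is the larger one and $c<\sigma^2$. Solving (2.3) then gives
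$$V(K,\tau)=(d+1)\,\tau^{d/(d+1)}J^{(d+3)/(d+1)}(B_dK)^{-2/(d+1)},\qquad J=\int(f^{d+1}\sigma^2)^{1/(d+3)}\,dx. \tag{3.1}$$
Thus, for one covariate and fixed $\tau$,
$$Km_K\longrightarrow\sqrt{\tau/3}\,\Big(\int\sqrt{f\sigma}\,dx\Big)^2 .$$
If all slopes are set to zero, the problem is k-means for $(\sqrt\tau X,Y)$. Zador's theorem, with the hexagonal constant $5/(18\sqrt3)$, then replaces $1/\sqrt3\approx0.577$ by $5\sqrt{2\pi}/(9\sqrt3)\approx0.804$.

For $2\le d\le8$ and fixed $\tau$, the two bounds in Theorem 1 differ by the factor $\vartheta_d^{2/(d+1)}$. The lattices in Table 1 of Appendix B show that this factor is below $1.025$.

### 3.2. Slopes and fitted values

**Theorem 2.** *Suppose that $d=1$, Conditions 1–3 hold, and $A_K$ is asymptotically optimal. Then, in probability,*
$$a_C-r(X)\to0,\qquad \frac{1+\beta_C^2/\tau}{\max\{1,\sigma^2(X)/c(X)\}}\to1. \tag{3.2}$$
*If $\tau$ is fixed, then, in probability,*
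$$\frac{|\beta_C|}{\sqrt K}\to\frac{(12\tau)^{1/4}f(X)^{1/4}\sigma(X)^{3/4}}{\big(\int\sqrt{f\sigma}\,dx\big)^{1/2}},\qquad \beta_C(X-\mu_C)-\sigma(X)Z\to0. \tag{3.3}$$

At fixed $\tau$, the intercepts recover the regression function and the slope terms reproduce the noise. To first order, the size of a slope reflects the noise level and the design density, and does not depend on $r$.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\tau_K/K^2\to t\in[0,\infty)$. Then $\hat Y-r(X)\to0$ in probability if and only if*
$$t\ge t^*=\frac{12\operatorname{ess\,sup}(f^{2/3}\sigma^2)}{\big(\int f^{1/3}dx\big)^2}.$$

For several covariates we have a weaker statement.

**Theorem 3.** *Suppose that $d\le8$, $\tau$ is fixed, and Conditions 1 and 2 hold. There is a $\delta>0$ such that every asymptotically optimal sequence satisfies*
$$\liminf_{K\to\infty}P\big(\|\beta_C\|\ge\delta K^{1/(d+1)}\big)\ge\delta .$$

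### 3.3. Estimation and variable selection

Let $P_n$ be the empirical measure of $n$ independent observations from $P$.

**Theorem 4.** *Suppose that Conditions 1–3 hold, $K=K_n\to\infty$, and $K\log K/n\to0$. Let $\hat A$ be an estimator with*
$$\Phi(\hat A,P_n)\le\inf_A\Phi(A,P_n)+o_P(m_K). \tag{3.4}$$
*Then Theorem 2, Corollary 1 and Theorem 3 hold with $\hat A$ in place of $A_K$, under their respective assumptions on $d$ and $\tau$. Probabilities refer to the sample together with an independent pair $(X,Y)$.*

Huang (2017) adds the adaptive LASSO penalty $\lambda_n\sum_{k,j}|\beta_{kj}|/|\tilde\beta_{kj}|$, where $\tilde\beta$ comes from an unpenalized minimizer $\tilde A$ and we read $0/0$ as $0$. At $\tilde A$ the penalty is at most $(d+1)K\lambda_n$, even if the intercepts are penalized. Theorem 1 shows that $m_K$ is at least of order $1/K$. Hence the penalized minimizer satisfies (3.4) whenever $K^2\lambda_n\to0$. This holds under that paper's condition $n^{1/2}\lambda_n\to0$ if $K=O(n^{1/4})$.

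In this range, take $d=1$, fixed $\tau$, and $Y$ independent of $X$. The covariate is then selected in clusters that carry almost all of the probability, with coefficients of order $\sqrt K$. This is compatible with Huang's selection theorem, which keeps $K$ fixed and calls a variable uninformative when its coefficient vanishes at the population minimizer. The difficulty is in the population minimizer itself.

## 4. An Example

Let $X$ be uniform on $[0,1]$, let $r$ be affine, and let $\sigma$ be constant. Subtracting $r$ from $Y$ and from every fitted line leaves the criterion unchanged, so take $r=0$. Equations (2.2) and (2.3) give
$$V(K,\tau)=\begin{cases}\sigma\sqrt{\tau/3}\,/K,&\tau\le12\sigma^2K^2,\\[2pt] \sigma^2+\tau/(12K^2),&\tau\ge12\sigma^2K^2.\end{cases}$$
Here $w$ and $p$ do not vary with $x\in[0,1]$. Lemmas 1 and 2 of Appendix B therefore apply to (2.4) with no approximation, and give $m_K\ge V(K,\tau)$ for all $K$ and $\tau$.

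Using the true line on $K$ equal intervals costs $\sigma^2+\tau/(12K^2)$. This solution is thus a global minimizer, for every $K$, once $\tau\ge12\sigma^2K^2$. By Corollary 1, the constant $12$ cannot be lowered for large $K$.

Below the threshold, when $\tau/K^2\to t\in(0,12\sigma^2)$, Theorem 2 gives
$$\beta_C^2/K^2\to\sigma\sqrt{12t}-t$$
in probability. The limit increases until $t=3\sigma^2$ and then falls to zero. Raising the weight of the clustering term first makes the spurious slopes larger.

## 5. Conclusion

With normal errors and one covariate, adding clusters at a fixed weight makes composite regression fit the noise with steep lines. Among weights of order at most $K^2$, Corollary 1 identifies those for which the fitted values converge to the regression function.

Several questions remain. We do not have the exact constant for $d\ge2$. The restriction $d\le8$ in Theorem 3 comes from a numerical comparison of lattices with balls, and we do not know whether it is needed. Above the threshold, Theorem 2 gives only $\beta_C=o_P(K)$, and does not show that the slopes estimate the derivative of $r$.

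Our results concern global minimizers and near-minimizers, with clusters assigned by the criterion. They do not cover other fixed points of the alternating algorithm, or predictions made through a separate classifier.

## Appendix A: Regularity Conditions

**Condition 1.** $X$ has a density $f$ on $[0,1]^d$, and $Y=r(X)+\sigma(X)Z$ with $Z$ standard normal and independent of $X$.

**Condition 2.** The cube is a finite union of boxes with disjoint interiors. On each interior, $f$, $r$ and $\sigma$ are uniformly continuous, and $f$ and $\sigma$ are bounded away from zero.

**Condition 3.** $\inf_K\tau_K>0$ and $\sup_K\tau_KK^{-2/d}<\infty$.

Condition 2 allows the regression function to jump, as in a piecewise linear model. The faces of the boxes form a null set, which we ignore. Condition 3 includes every fixed $\tau>0$.

## Appendix B: Proofs

Put $h=\tau^{d/(d+1)}K^{-2/(d+1)}$. By Condition 3, $h$ is bounded, $1/h=O(K)$, and $h/\tau=O(K^{-2/(d+1)})$.

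Equation (2.3) and Condition 3 show that $\ell$ is bounded. Hence $c\asymp\ell^{2/(d+3)}$, and (2.3) then gives, uniformly in $x$,
$$c(x)\asymp h,\qquad\rho(x)\asymp1,\qquad V(K,\tau)\asymp h.$$
By (2.2), $\log c$ and $\log\rho$ have moduli of continuity on each box that do not depend on $K$. Put
$$\Lambda=2B_d\tau^{-d/2}\ell=2Ec(X)/K.$$
Since $c\sigma^2/\rho^2=\min(c,\sigma^2)$, the function (2.5) satisfies
$$Ew-K\Lambda=V(K,\tau). \tag{B.1}$$
We also use, in each dimension $j$,
$$\int_{\mathbb R^j}(R-\|v\|^2)_+\,dv=2B_j\Big(\frac{R}{j+2}\Big)_+^{(j+2)/2}. \tag{B.2}$$
Below, $\epsilon(\eta)$ denotes a quantity that does not depend on $K$ or $A$, tends to zero with $\eta$, and may change from line to line.

### B.1. A single cluster

**Lemma 1.** *Let $0<s\le1$, $u>0$ and $\alpha\in\mathbb R$, with $u\le1$ if $s<1$. Put*
$$\xi(z)=s^2\{z^2-u^2(z-\alpha)^2\},\qquad H(s,u,\alpha)=u\,E\Big\{1+\frac{\xi(Z)}{d+2}\Big\}_+^{(d+2)/2}.$$
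*Then $H\le1$. If $H\to1$ along a sequence with $s$ bounded away from zero, then $u\to1$ and $\alpha\to0$.*

*Proof.* Let $\psi(\xi)=\{1+\xi/(d+2)\}_+^{(d+2)/2}e^{-\xi/2}$. This function is continuous and vanishes at $\pm\infty$. Since $1+x\le e^x$, it satisfies $\psi\le1$, with equality only at $0$.

Put $v=1-s^2+s^2u^2$ and $z_0=s^2u^2\alpha/v$. Then
$$z^2-\xi(z)=v(z-z_0)^2+(1-s^2)s^2u^2\alpha^2/v,$$
and a change of variables gives
$$H=\frac u{\sqrt v}\cdot\exp\Big\{-\frac{(1-s^2)s^2u^2\alpha^2}{2v}\Big\}\cdot E\psi\big\{\xi(z_0+Z/\sqrt v)\big\}.$$
Because $v-u^2=(1-s^2)(1-u^2)\ge0$, all three factors are at most one.

If $H\to1$, the last factor tends to one, so $\xi(z_0+Z/\sqrt v)\to0$ in probability. This is a quadratic polynomial in $Z$, and its coefficients must tend to zero. Otherwise, dividing by the norm of the coefficient vector and passing to a subsequence would give a nonzero polynomial that vanishes almost surely.

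The coefficient of $Z^2$ is $s^2(1-u^2)/v$, and $v\le\max(1,u^2)$. Hence $u\to1$ and $v\to1$. The coefficient of $Z$ is $2s^2u^2\alpha v^{-3/2}$, so $\alpha\to0$. ∎

For a cluster $\theta$ and a point $x_0$, define
$$s=\frac{\sigma(x_0)}{\rho(x_0)},\qquad u=\frac{\kappa\rho(x_0)}{\sqrt{c(x_0)}},\qquad\alpha=\frac{a-r(x_0)}{\sigma(x_0)}. \tag{B.3}$$
If $s<1$, then $\rho=\sqrt c$ and $u=\kappa\le1$, so Lemma 1 applies. Moreover, $s$ is bounded away from zero.

**Lemma 2.** *With the notation (B.3),*
$$\int_{\mathbb R}\int_{\mathbb R^d}\{w(x_0,y)-q_\theta(x,y)\}_+\,p(x_0,y)\,dx\,dy=\Lambda H(s,u,\alpha).$$

*Proof.* Evaluate $f,r,\sigma,c,\rho$ at $x_0$, and write $y=r+\sigma z$. Then
$$w(x_0,y)-\kappa^2(y-a)^2=c\{d+2+\xi(z)\}.$$
By (2.1) and (B.2), the integral over $x$ of the positive part is
$$2B_d\,\kappa\,\tau^{-d/2}c^{(d+2)/2}\Big\{1+\frac{\xi(z)}{d+2}\Big\}_+^{(d+2)/2}.$$
Integrate against $p(x_0,y)\,dy$, and use $\kappa=u\sqrt c/\rho$ and $fc^{(d+3)/2}/\rho=\ell$. ∎

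### B.2. Proof of Theorem 1

**Lower bound.** Fix a small $\eta>0$. Let $S_\eta$ be the set of $(x,y)$ such that $x$ lies in the cube at distance more than $\eta$ from every face in Condition 2, and $|y-r(x)|\le\sigma(x)/\eta$. Put $w_\eta=(w-\eta h)1_{S_\eta}$.

There is a constant $M_\eta$ with $0\le w_\eta\le M_\eta h$. Since $w(X,Y)=O\{h(1+Z^2)\}$, we also have $Ew_\eta\ge Ew-\epsilon(\eta)h$.

If the set $\{q_\theta<w_\eta\}$ is empty, put $H_\theta=0$. Otherwise choose a point $(x_\theta,y_\theta)$ in it, and let $H_\theta$ be the value of $H$ from (B.3) with $x_0=x_\theta$. Every point $(x,y)$ of this set has $\|x-\mu\|^2\le M_\eta h/\tau\to0$, and $y$ lies in a fixed bounded interval. For large $K$, uniformly in $\theta$, the points $x$ and $x_\theta$ are therefore in the same box, and
$$w_\eta(x,y)\le w(x_\theta,y),\qquad p(x,y)\le(1+\eta)p(x_\theta,y).$$
Lemma 2 gives $E(w_\eta-q_\theta)_+\le(1+\eta)\Lambda H_\theta$.

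Apply (2.4) to $w_\eta$, and use (B.1) and $H_\theta\le1$. For all large $K$ and every $A$,
$$E\min(g_A,M_\eta h)\ge V(K,\tau)-\epsilon(\eta)h+\Lambda\sum_{k=1}^K(1-H_{\theta_k}). \tag{B.4}$$
The sum is nonnegative and $\eta$ is arbitrary, so the lower bound follows.

**Upper bound.** In this part, $\ell,c,\rho$ are computed with $K/\vartheta_d$ in place of $K$. Fix a small $\eta>0$ and a lattice $L$ of covolume one with $G(L)\le(1+\eta)G_d$.

Refine the partition in Condition 2 into finitely many boxes $I_j$, not depending on $K$, on which $r$ and the logarithms of $f,\sigma,c,\rho$ vary by at most $\eta$. A subscript $j$ on these functions denotes evaluation at the center of $I_j$. Enlarge $I_j$ by a fixed positive margin to a box $I_j^+$ whose volume is larger by a factor of at most $1+\eta$.

Choose $\beta_j$ with $\|\beta_j\|^2=\tau(\rho_j^2/c_j-1)$, so that $\kappa_j^2=c_j/\rho_j^2$. Put
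$$Q_j=\tau I_d+\beta_j\beta_j^T,\qquad\Delta_j^2=(1+\sqrt\eta)\,c_j/G_d,\qquad L_j=\Delta_jQ_j^{-1/2}L.$$
Let $A^\eta$ consist of the clusters $(r_j,\beta_j,\mu)$ with $\mu\in L_j\cap I_j^+$.

We first count them. The fundamental cell of $L_j$ has diameter $O(\sqrt{h/\tau})\to0$. By (2.1) and (2.2), the number of points of $L_j$ per unit volume is
$$\Delta_j^{-d}(\det Q_j)^{1/2}=(1+\sqrt\eta)^{-d/2}\,G_d^{d/2}\tau^{d/2}f_jc_j/\ell.$$
By (2.3), the integral of $G_d^{d/2}\tau^{d/2}fc/\ell$ is $G_d^{d/2}B_dK/\vartheta_d=K$. The number of clusters is thus at most
$$(1+\sqrt\eta)^{-d/2}\{1+O(\eta)+o(1)\}K,$$
which is at most $K$ for small $\eta$ and large $K$. Repeat a cluster if necessary to obtain exactly $K$.

Now let $X\in I_j$ and $e=Y-r_j$. We have $\|Q_j^{-1}\beta_j\|\le\kappa_j/\sqrt\tau=O(K^{-1/(d+1)})$. Hence, on $\{|Y|\le\log K\}$ and for large $K$, the point $\mu\in L_j$ that minimizes (2.1) lies in $I_j^+$. On this event,
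$$g_{A^\eta}\le\Delta_j^2\operatorname{dist}\big\{\Delta_j^{-1}Q_j^{1/2}(X-eQ_j^{-1}\beta_j),L\big\}^2+c_je^2/\rho_j^2. \tag{B.5}$$
On $\{|Y|>\log K\}$, take $\mu\in L_j$ nearest to $X$ in the norm defined by $Q_j$. This gives
$$g_{A^\eta}\le2e^2+2\|Q_j^{1/2}(X-\mu)\|^2=O(1+Y^2).$$
Since $Y$ has normal tails, the contributions of this event to the first two moments of $g_{A^\eta}$ decay faster than any power of $K$. Together with (B.5), this shows that, for fixed $\eta$,
$$Eg_{A^\eta}^2=O(h^2). \tag{B.6}$$

For fixed $y$, the squared distance in (B.5) is a uniformly bounded, $L_j$-periodic function of $x$ with mean $dG(L)$. The period cell shrinks to a point and $p(\cdot,y)$ is uniformly continuous on $I_j$. Its integral against $p(\cdot,y)$ over $I_j$ therefore tends to $dG(L)\int_{I_j}p(x,y)\,dx$. Dominated convergence in $y$ gives
$$\begin{aligned}\Phi(A^\eta,P)&\le\sum_j\Big\{d\,G(L)\Delta_j^2\,P(X\in I_j)+\frac{c_j}{\rho_j^2}E\big(e^21_{\{X\in I_j\}}\big)\Big\}+o(h)\\&\le V(K/\vartheta_d,\tau)+\epsilon(\eta)h+o(h).\end{aligned} \tag{B.7}$$
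Letting $\eta\to0$ completes the proof. ∎

### B.3. Proofs of Theorem 2 and Corollary 1

Call a sequence $A_K$ *admissible* if, for every fixed $M$,
$$E\min(g_{A_K},Mh)\le V(K/\vartheta_d,\tau)+o(h). \tag{B.8}$$
By Theorem 1, asymptotically optimal sequences are admissible. We prove Theorems 2 and 3 and Corollary 1 for all admissible sequences. Markov's inequality applied to (B.8) gives
$$\limsup_{K\to\infty}P(g_{A_K}>Mh)=O(1/M). \tag{B.9}$$

**Proof of Theorem 2.** Here $\vartheta_1=1$ and $\Lambda\asymp h/K$. Comparing (B.4) with (B.8) gives
$$\limsup_{K\to\infty}\frac1K\sum_k(1-H_{\theta_k})\le\epsilon(\eta).$$
Fix $\delta\in(0,1)$. By Lemma 1 there is a $\gamma\in(0,1)$, independent of $\eta$ and $K$, such that $H>1-\gamma$ implies $|u-1|+|\alpha|<\delta$. Call $k$ *bad* if $H_{\theta_k}\le1-\gamma$. The proportion of bad indices is at most $\epsilon(\eta)/\gamma+o(1)$.

Each ellipse $\{q_\theta\le Mh\}$ has area $\pi Mh/\sqrt\tau=\pi M/K$, and $p$ is bounded. With (B.9), this gives
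$$\limsup_{K\to\infty}P(C\text{ is bad, or }g_{A_K}>Mh)\le O(1/M)+M\epsilon(\eta)/\gamma. \tag{B.10}$$

Outside the event in (B.10),
$$|X-x_{\theta_C}|\le(\sqrt M+\sqrt{M_\eta})\sqrt{h/\tau}\to0,$$
so $X$ and $x_{\theta_C}$ lie in the same box. Let $u_X,\alpha_X$ be given by (B.3) with $\theta=\theta_C$ and $x_0=X$. By uniform continuity, $|u_X-1|+|\alpha_X|<2\delta$ outside that event, for large $K$.

Let $\eta\to0$ and then $M\to\infty$ in (B.10). As $\delta$ was arbitrary, $u_X\to1$ and $\alpha_X\to0$ in probability. This is (3.2).

For fixed $\tau$ and large $K$, equations (2.2) and (2.3) give
$$c(x)=\frac{J\sqrt\tau}{\sqrt{12}\,K}\sqrt{\frac{\sigma(x)}{f(x)}},\qquad J=\int\sqrt{f\sigma}\,dx.$$
Substitution in (3.2) yields the first limit in (3.3). Since $h\to0$, (B.9) gives $Y-\hat Y\to0$ in probability. Together with $a_C-r(X)\to0$, this yields the second limit. ∎

**Proof of Corollary 1.** If $t=0$, then $h\to0$ and $Y-\hat Y\to0$ in probability. Hence $\hat Y-r(X)$ converges to $\sigma(X)Z$, which is not zero.

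Suppose that $t>0$. By (2.3), $\ell$ is a continuous, strictly increasing function of $\tau/K^2$. Thus $c$ converges uniformly to its value $c_t$ at $\tau/K^2=t$.

By (2.2), $c(x)\ge\sigma^2(x)$ exactly when $\ell\ge f(x)\sigma^3(x)$. At $\ell=\operatorname{ess\,sup}f\sigma^3$ we have $Ec(X)=\ell^{2/3}\int f^{1/3}$, and (2.3) gives $\tau/K^2=t^*$. Therefore $c_t\ge\sigma^2$ almost everywhere if and only if $t\ge t^*$.

If $t\ge t^*$, then (3.2) gives $\beta_C^2/\tau\to0$ in probability. By (B.9), $\tau(X-\mu_C)^2$ is bounded in probability. Hence $\beta_C(X-\mu_C)\to0$, and so $\hat Y-r(X)\to0$.

If $t<t^*$, choose $\delta>0$ such that $\sigma^2(X)/c_t(X)>1+2\delta$ with probability at least $2\delta$. By (3.2), $\beta_C^2\ge\delta\tau$ with probability at least $2\delta-o(1)$. For a small fixed $b>0$ and large $K$,
$$P\Big(\min_k\sqrt\tau\,|X-\mu_k|\le b\Big)\le\frac{2bK\sup f}{\sqrt\tau}\le\delta.$$
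Thus $|\hat Y-a_C|\ge b\sqrt\delta$ with probability at least $\delta-o(1)$. Since $a_C-r(X)\to0$, the fitted values do not converge to $r(X)$. ∎

### B.4. Proof of Theorem 3

We use a second dual function, suited to clusters that are short in the direction of $y$. Put $N=d+1$ and
$$I=\iint p^{N/(N+2)}\,dx\,dy,\qquad\gamma=\Big(\frac{I\tau^{d/2}}{B_NK}\Big)^{2/N},\qquad w'=(N+2)\gamma\,p^{-2/(N+2)}1_{S_\eta}.$$
Then $\gamma\asymp h\asymp K^{-2/N}$. We have $w'\le M'_\eta h$ for a constant $M'_\eta$, and $Ew'\ge(N+2)\gamma I-\epsilon(\eta)h$.

Suppose that $\|\beta\|<\delta K^{1/N}$. On the set $\{q_\theta<w'\}$,
$$\|x-\mu\|\le\sqrt{M'_\eta h/\tau}\to0,\qquad|y-a|\le\sqrt{M'_\eta h}\,\big(1+\|\beta\|/\sqrt\tau\big)\le O_\eta(\delta)+o(1).$$
The function $\log p$ is uniformly continuous on $S_\eta$. We can therefore choose $\delta=\delta(\eta)>0$ so that, for large $K$, both $p$ and $w'$ vary by a factor of at most $1+\eta$ on this set.

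As a quadratic form in $N$ variables, $q_\theta$ has determinant $\tau^d$. By (B.2),
$$E(w'-q_\theta)_+\le(1+\eta)^{(N+4)/2}\,2B_N\tau^{-d/2}\gamma^{(N+2)/2}=(1+\eta)^{(N+4)/2}\,\frac{2\gamma I}K.$$
On the event $\{\|\beta_C\|\ge\delta K^{1/N}\}$, bound $(w'-g_A)_+$ by $M'_\eta h$. Off that event, bound it by the sum of $(w'-q_{\theta_k})_+$ over clusters with $\|\beta_k\|<\delta K^{1/N}$. This gives
$$E\min(g_A,M'_\eta h)\ge N\gamma I-\epsilon(\eta)h-M'_\eta h\,P\big(\|\beta_C\|\ge\delta K^{1/N}\big). \tag{B.11}$$

Integrating the normal density gives $(I/J)^{N+2}=2\pi(1+2/N)^{(N+2)/2}$. By (3.1), for large $K$,
$$\frac{N\gamma I}{V(K/\vartheta_d,\tau)}=\Big(\frac{T_d}{G_d}\Big)^{d/N},\qquad T_d=\left\{\frac{2\pi(1+2/N)^{(N+2)/2}}{\omega_N^2(N+2)^N}\right\}^{1/d}.$$
Table 1 shows that $T_d>G_d$ for $d\le8$.

*Table 1. Upper bounds for $G_d$, from the lattice values in Conway and Sloane (1999, Table 2.3), and lower bounds for $T_d$.*

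| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Lattice | $\mathbb Z$ | $A_2$ | $A_3^*$ | $D_4$ | $D_5^*$ | $E_6^*$ | $E_7^*$ | $E_8$ |
| $G_d\le$ | 0.08334 | 0.08019 | 0.07855 | 0.07661 | 0.07563 | 0.07425 | 0.07312 | 0.07169 |
| $T_d\ge$ | 0.1591 | 0.1013 | 0.0875 | 0.0813 | 0.0777 | 0.0752 | 0.0735 | 0.0721 |

Thus $N\gamma I-V(K/\vartheta_d,\tau)\ge2bh$ for some $b>0$ and all large $K$. Choose $\eta$ with $\epsilon(\eta)\le b$. Comparing (B.11) with (B.8) gives
$$\liminf_{K\to\infty}P\big(\|\beta_C\|\ge\delta K^{1/N}\big)\ge b/M'_\eta.$$
Replacing $\delta$ by $\min(\delta,b/M'_\eta)$ completes the proof. ∎

### B.5. Proof of Theorem 4

Every set $\{g_A\le v\}$ is a union of $K$ sublevel sets of quadratic polynomials on $\mathbb R^{d+1}$. The class $\mathcal S$ of such unions has VC dimension $O(K\log K)$ (Blumer et al. (1989)). For a class of VC dimension $D$, the expected supremum of $|P_n-P|$ is $O(\sqrt{D/n})$ (Devroye and Lugosi (2001)).

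Since $\min(g_A,Mh)=\int_0^{Mh}1_{\{g_A>v\}}\,dv$, we obtain, for each fixed $M$,
$$\sup_A\big|(P_n-P)\min(g_A,Mh)\big|\le Mh\sup_{S\in\mathcal S}|P_n(S)-P(S)|=o_P(h).$$
By (B.6) and Chebyshev's inequality, $\Phi(A^\eta,P_n)=\Phi(A^\eta,P)+o_P(h)$. Also $m_K\asymp h$ by Theorem 1. Using (3.4) and (B.7),
$$\int\min(g_{\hat A},Mh)\,dP\le\Phi(\hat A,P_n)+o_P(h)\le V(K/\vartheta_d,\tau)+\epsilon(\eta)h+o_P(h).$$
As $\eta$ is arbitrary, $\hat A$ satisfies (B.8) with $o_P(h)$ in place of $o(h)$.

By a diagonal argument over integer $M$, every subsequence has a further subsequence along which $\hat A$ is almost surely admissible. Along it, the conclusions of Sections B.3 and B.4 hold conditionally on the sample, with constants that do not depend on the sample. Bounded convergence gives the unconditional limits. Fatou's lemma gives the unconditional lower bounds on probabilities. ∎

## References

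Awasthi, P., Bandeira, A. S., Charikar, M., Krishnaswamy, R., Villar, S. and Ward, R. (2015). Relax, no need to round: integrality of clustering formulations. *Proc. Innovations in Theoretical Computer Science*, 191-200.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *J. ACM* **36**, 929-965.

Boutoille, G. and Pagès, G. (2026). Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.

Brusco, M. J., Cradit, J. D., Steinley, D. and Fox, G. L. (2008). Cautionary remarks on the use of clusterwise regression. *Multivariate Behav. Res.* **43**, 29-49.

Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* **65**, 273-281.

Conway, J. H. and Sloane, N. J. A. (1999). *Sphere Packings, Lattices and Groups*. 3rd edition. Springer, New York.

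Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*. 2nd edition. Wiley, Hoboken.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

Gou, Y. and Long, C. (2026). The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer, Berlin.

Gray, R. M. and Neuhoff, D. L. (1998). Quantization. *IEEE Trans. Inform. Theory* **44**, 2325-2383.

Huang, H. (2017). Regression in heterogeneous problems. *Statist. Sinica* **27**, 71-88.

Manwani, N. and Sastry, P. S. (2012). K-plane regression. arXiv:1211.1513.

Pollard, D. (1981). Strong consistency of k-means clustering. *Ann. Statist.* **9**, 135-140.

Stanforth, R., Kolossov, E. and Mirkin, B. (2007). Hybrid k-means: combining regression-wise and centroid-based criteria for QSAR. In *Selected Contributions in Data Analysis and Classification*, 225-233. Springer, Berlin.

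Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* **28**, 139-149.
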